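# The Best Accuracy Attainable with an Inexact Eigenvalue Oracle in Convex Quadratic Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex quadratic semidefinite programs with constant trace in which the cost matrix is accessible only through an inexact largest-eigenvalue oracle, applied to known shifts of that matrix. If the oracle evaluates the dual objective to within $\delta$, inexact bundle methods guarantee accuracy $\delta$. We show that the optimal worst-case accuracy for matrices of order $n$ is $J_n\delta$, where
$$J_n\le \frac{n-1}{n}\sqrt{\frac{n+2}{n+1}},\qquad J_n=1-\frac{1+o(1)}{2n}.$$
For $n\ge2$, equality holds in the first bound exactly when $\mathbb R^n$ contains an equiangular tight frame of $n(n+1)/2$ vectors. Near a fixed problem whose solutions have rank at most $k$, the constant drops to $J_k$ as $\delta\to0$, and a nearest correlation matrix problem shows that this is sharp. In that regime, for fixed $k$, polynomially many calls in $n$ come within any fixed margin of the constant. Without a rank bound, a deterministic method needs $\exp(\Omega(\sqrt n))$ calls to guarantee $(1-\frac1{4n})\delta$. Only oracle calls are counted.

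## 1. Introduction

**1.1. Overview.** Write $\mathcal S^n$ for the real symmetric matrices of order $n$. We study the problem

$$\text{(P)}\qquad \min\ h_C(X):=\langle X,\mathcal Q(X)\rangle/2+\langle C,X\rangle\quad\text{s.t.}\quad \mathcal A(X)=b,\ X\succeq0,$$

where $\mathcal Q$ is a self-adjoint positive semidefinite operator on $\mathcal S^n$ and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear. As in Lin [10], two assumptions are in force throughout.

**(A1)** Some feasible matrix is positive definite.

**(A2)** The identity matrix lies in the range of $\mathcal A^*$.

All feasible matrices then have the same trace $a>0$, so the feasible set $\mathcal F$ is compact. Let $h_C^*$ be the optimal value. The dual problem can be written as

$$\text{(Eigform)}\qquad \min_{X,y}\ f_C(X;y):=a\lambda_1(-C-\mathcal A^*(y)-\mathcal Q(X))+b^Ty+\langle X,\mathcal Q(X)\rangle/2,$$

and its value is $-h_C^*$ [10]. The main example is the nearest correlation matrix problem for a matrix $B$. It has
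$$\mathcal Q=\sigma\mathcal I,\quad C=-\sigma B,\quad \mathcal A^*(y)=\operatorname{Diag}(y),\quad b=e,\quad a=n,\tag{1.1}$$
where $\sigma>0$ is a scale factor, normally $1$.

Lin solves (Eigform) by a version of the spectral bundle method of Helmberg and Rendl [5] with inexact eigenvalues. If the evaluation error decreases to $\delta>0$, then under further assumptions the limit points have dual and primal errors of at most $2\delta/(1-m_L)$, where $m_L\in(0,1/2)$ is the descent parameter [10, Theorems 3.2 and 3.3]. Kiwiel's proximal bundle method [8] attains $\delta$ for general convex functions, which is the best published guarantee known to us. See [11] for a unified analysis of inexact bundle methods and [7] for other first-order methods. The rates of Ding and Grimmer [2] for the spectral bundle method concern exact eigenvectors. We ask how far the multiple of $\delta$ can be reduced by any method.

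Put $\epsilon=\delta/a$. A *method* knows $\mathcal Q,\mathcal A,b,\delta$ and a positive bound $\rho$ on the spectral norm of $C$. It learns about $C$ through finitely many *calls*. In a call it submits $S\in\mathcal S^n$ and receives a number $\lambda$ and a unit vector $v$ with
$$\lambda\le v^T(S-C)v\le\lambda_1(S-C)\le\lambda+\epsilon.\tag{1.2}$$
Other computation is free. The output is a point $(X;y)$ and a matrix $W\in\mathcal F$. Its *dual error* is $f_C(X;y)+h_C^*$ and its *primal error* is $h_C(W)-h_C^*$. Both are nonnegative, and their sum is the *gap*
$$G_C(X,y,W)=f_C(X;y)+h_C(W).$$

With $S=-\mathcal A^*(y)-\mathcal Q(X)$, a call yields an affine minorant of $f_C$ that is within $\delta$ of $f_C$ at $(X;y)$. This is the oracle of [8]. If $\mathcal Q$ is positive definite, as in (1.1), every $S$ has this form. For singular $\mathcal Q$, the freedom to submit any $S$ is an assumption of our upper bounds.

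The Ritz triplets of [10] satisfy (1.2), with equality in the first inequality. We allow that inequality to be strict, as rounding or truncation of the data requires. This matters for the lower bounds: exact Rayleigh quotients would determine $C$ after $n(n+1)/2$ calls. Our lower bounds therefore do not apply to a method that can read $C$ exactly.

The answer is given by constants $J_1\le J_2\le\cdots<1$, defined in Section 2. Our results are threefold.

First, the optimal worst-case gap for problems of order $n$ is $J_n\delta$, and the same holds for either error separately. We bound $J_k$, characterize equality by equiangular tight frames, and obtain the following values.

| $k$ | 1 | 2 | 3 | 7 | 23 | $k\to\infty$ |
|---|---|---|---|---|---|---|
| $J_k$ | $0$ | $\frac1{\sqrt3}$ | $\frac{\sqrt5}3$ | $\frac9{7\sqrt2}$ | $\frac{55}{23\sqrt6}$ | $1-\frac{1+o(1)}{2k}$ |

Second, for small $\delta$ the constant is governed by the rank of the solutions, whatever the order $n$. Near a fixed problem whose solutions have rank at most $k$, our algorithm reaches the gap $(J_k+6\eta)\delta$ for all sufficiently small $\delta$. It uses at most $n(n+1)/2+(1+16n/\eta)^k$ calls and does not need to know $k$. For every $n\ge k$, a nearest correlation matrix problem shows that $J_k$ cannot be lowered. The methods of [8, 10], run with fixed tolerance, can stall at error $\delta$ even when $k=1$.

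Third, exponentially many calls cannot be avoided in general. For $\delta\le1$ and $\log(2K)$ at most a small multiple of $\sqrt n$, every deterministic method with $K$ calls has dual error at least $(1-O(n^{-3/2}\log 2K))\delta$ on some nearest correlation matrix problem.

The bound on $J_k$ is a matrix relative of Jung's inequality between circumradius and diameter [6], and $J_2$ equals Jung's constant for the plane. The closest use of such a constant that we know is by Filmus, Moran and Nesterova [4]. They show that Jung's constant gives the limiting error in reconstructing a Euclidean point from noisy linear measurements. Our algorithm shares their strategy of measuring in directions in which the set of consistent data is too wide. Here the loss is a duality gap and the measurements have rank one, which leads to different constants. Equiangular tight frames are also the equality cases of bounds on projection constants [1, 9].

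Section 2 studies the constants. Section 3 contains the algorithm and its error bounds, and Section 4 contains the lower bounds. Section 5 lists what remains open. One probabilistic estimate is proved in Appendix A.

**1.2. Basic notation and terminology.** We put $\bar k=k(k+1)/2$. Eigenvalues are listed in decreasing order, and $\langle X,Y\rangle=\operatorname{tr}(XY)$. The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ denote the Euclidean or Frobenius norm, the spectral norm and the trace norm. The all-ones vector is $e$, and the coordinate vectors are $e_i$.

For unit vectors $u,u'$ let $s=\sqrt{1-(u^Tu')^2}$. The matrix $uu^T-u'u'^T$ has rank at most two, trace zero and squared Frobenius norm $2s^2$. Hence
$$\|uu^T-u'u'^T\|_2=s,\qquad \|uu^T-u'u'^T\|_*=2s.\tag{1.3}$$

Unit vectors $u_1,\dots,u_N\in\mathbb R^k$ form an *equiangular tight frame* (ETF) if $\frac1N\sum_iu_iu_i^T=I/k$ and $|u_i^Tu_j|$ is the same for all $i\ne j$. ETFs with $N=\bar k$ exist for $k=2,3,7,23$; see [1].

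We also use the volume bound for packings: a subset of the unit ball of $\mathbb R^d$ with mutual distances greater than $\kappa$ has at most $(1+2/\kappa)^d$ points.

## 2. The constants and equiangular tight frames

This section defines $J_k$ by a finite extremal problem and estimates it from both sides.

**Definition 2.1.** A *configuration* of order $k$ and size $N$ consists of weights $p_i\ge0$ with sum one, unit vectors $u_i\in\mathbb R^k$ and matrices $E_i\in\mathcal S^k$, for $i=1,\dots,N$. Put $U=\sum_ip_iu_iu_i^T$ and $\bar E=\sum_ip_iE_i$. The *diameter* of the configuration is $\max_{i,j}\|E_i-E_j\|_2$, and its *value* is
$$\operatorname{val}=\sum_{i,j}p_ip_j\,u_i^T(E_i-E_j)u_i=\sum_ip_i\,u_i^TE_iu_i-\langle\bar E,U\rangle.\tag{2.1}$$
Let $J(k,N)$ be the largest value of a configuration of diameter at most one, and let $J_k=\sup_NJ(k,N)$.

Adding the same matrix to every $E_i$ changes neither value nor diameter. We may thus take $E_1=0$, and the maximum defining $J(k,N)$ exists by compactness. By scaling, the value of any configuration is at most $J(k,N)$ times its diameter.

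**Proposition 2.1.** *We have $J_k=J(k,\bar k)$ and $J_k\le J_{k+1}$.*

*Proof.* Fix the $u_i$, the $E_i$ and $U$, and let $p$ range over $\{p\ge0:\sum_ip_iu_iu_i^T=U\}$. Taking traces shows that $\sum_ip_i=1$ on this set, so it is a polytope. On it the value equals the linear function $\sum_ip_i\langle E_i,u_iu_i^T-U\rangle$. A maximizing vertex has at most $\bar k$ nonzero entries, which proves the first claim. Padding vectors and matrices with zeros proves the second. □

**Theorem 2.1.** *For all $k,N\ge1$,*
$$J(k,N)\le\gamma(k,N):=\sqrt{(1-1/k)(1-1/N)}.$$
*For $N\ge k\ge2$, equality holds if and only if $\mathbb R^k$ contains an ETF of $N$ vectors. In particular,*
$$J_k\le\gamma(k,\bar k)=\frac{k-1}{k}\sqrt{\frac{k+2}{k+1}}\le1-\frac1{2k},\tag{2.2}$$
*and for $k\ge2$ the first inequality is an equality if and only if $\mathbb R^k$ contains an ETF of $\bar k$ vectors.*

*Proof.* Take a configuration of diameter at most one, and put $s_{ij}=\sqrt{1-(u_i^Tu_j)^2}$. Symmetrizing (2.1) and using (1.3), we get
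$$\operatorname{val}=\frac12\sum_{i,j}p_ip_j\langle E_i-E_j,\ u_iu_i^T-u_ju_j^T\rangle\le\sum_{i\ne j}p_ip_js_{ij}.$$
Moreover,
$$\sum_{i\ne j}p_ip_j=1-\|p\|^2\le1-\frac1N,\qquad \sum_{i\ne j}p_ip_js_{ij}^2=1-\|U\|^2\le1-\frac1k,\tag{2.3}$$
where the last step uses $\operatorname{tr}U=1$, as in the Welch bound. The Cauchy–Schwarz inequality gives $\operatorname{val}\le\gamma(k,N)$.

Suppose that equality holds and $N\ge k\ge2$. Equality in (2.3) forces $p_i=1/N$ and $U=I/k$. Equality in the Cauchy–Schwarz inequality forces all $s_{ij}$ with $i\ne j$ to coincide. So the $u_i$ form an ETF.

Conversely, take an ETF with common value $s_{ij}=s$, and let $p_i=1/N$. By (2.3), $(1-1/N)s^2=1-1/k$, so $s>0$. Choose $E_i=u_iu_i^T/s$. By (1.3) the diameter is one, and
$$\operatorname{val}=(1-1/k)/s=\gamma(k,N).\tag{2.4}$$

Finally, (2.2) follows from Proposition 2.1 and $\gamma(k,\bar k)\le\sqrt{1-1/k}$. □

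This gives the five exact values in the table. ETFs of size $\bar k$ are rare, but (2.2) is asymptotically sharp as $k$ runs through all integers. The construction below modifies the Steiner frames of Fickus, Mixon and Tremain [3].

**Theorem 2.2.** *As $k\to\infty$, we have $J_k=1-(1+o(1))/(2k)$.*

*Proof.* Let $q\equiv3\pmod4$ be prime. Paley's construction [13] gives a Hadamard matrix of order $q+1$. Normalize its first column to $e$ and delete that column. The rows $z_0,\dots,z_q\in\{\pm1\}^{\mathbb F_q}$ then satisfy $z_\alpha^Tz_\beta=-1$ for $\alpha\ne\beta$.

Index the coordinates of $\mathbb R^{q^2+q}$ by the lines of the affine plane $\mathbb F_q^2$. For a point $x$ and $0\le\alpha\le q$, define $w_{x,\alpha}$ as follows. Its entry on the line of slope $j$ through $x$ is $z_\alpha(j)$, its entry on the vertical line through $x$ is $\sqrt2$, and its other entries vanish. We obtain $N=q^2(q+1)$ vectors of squared norm $q+2$. The inner product of two distinct ones is

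- $1$ if they have the same point;
- $2$ if their points are distinct and lie on a vertical line;
- $\pm1$ otherwise.

For each vector, the sum of its squared inner products with all $N$ vectors is therefore
$$(q+2)^2+(N-1)+3(q-1)(q+1)=N(1+4/q).$$

Let $u_i$ be the normalized vectors and $p_i=1/N$. Then $\|U\|^2=(1+4/q)/(q+2)^2$, and every $s_{ij}$ is at most $s:=\sqrt{1-(q+2)^{-2}}$. The matrices $E_i=u_iu_i^T/s$ have diameter at most one, so
$$J_{q^2+q}\ge\frac{1-\|U\|^2}{s}=1-\frac1{2q^2}-O(q^{-3}).$$

By the prime number theorem for arithmetic progressions, the largest admissible $q$ with $q^2+q\le k$ satisfies $q^2=(1-o(1))k$. Monotonicity of $J_k$ and (2.2) finish the proof. □

## 3. The algorithm and its error bounds

The algorithm keeps a bundle of test vectors, together with the set of cost matrices consistent with their measured Rayleigh quotients. Its output is chosen to be good for all those matrices at once.

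**3.1. The worst-case gap.** For a nonempty compact set $\mathcal C\subset\mathcal S^n$, let
$$\Gamma(\mathcal C)=\inf_{X,\,y,\,W\in\mathcal F}\ \max_{C'\in\mathcal C}G_{C'}(X,y,W)\ \ge0.$$
Call a configuration of order $n$ *admissible* for $\mathcal C$ if $aU\in\mathcal F$ and $E_i=-C_i$ with $C_i\in\mathcal C$. Write $\bar C=\sum_ip_iC_i$.

We use the minimax theorem [15] in the following form. For a continuous convex–concave function on a product of finite-dimensional convex sets, the infimum and the maximum can be exchanged if the set of the concave variable is compact.

**Proposition 3.1.** *We have*
$$\Gamma(\mathcal C)=\max\Big\{a\cdot\operatorname{val}-\big(h_{\bar C}(aU)-h^*_{\bar C}\big)\Big\},\tag{3.1}$$
*where the maximum runs over the admissible configurations.*

*Proof.* Let $\mathcal K$ be the convex hull of $\{(C',uu^T,u^TC'u):C'\in\mathcal C,\ \|u\|=1\}$, which is compact. For $(\bar C,U,t)\in\mathcal K$ put
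$$\Phi=-at-a\langle\mathcal A^*(y)+\mathcal Q(X),U\rangle+b^Ty+\langle X,\mathcal Q(X)\rangle/2+h_{\bar C}(W).$$
This function is convex in $(X,y,W)$ and affine on $\mathcal K$. Its maximum over $\mathcal K$ is $\max_{C'\in\mathcal C}G_{C'}$. Hence $\Gamma(\mathcal C)=\max_{\mathcal K}\inf_{X,y,W}\Phi$.

The infimum over $y$ is $-\infty$ unless $\mathcal A(aU)=b$, that is, unless $aU\in\mathcal F$. In that case $X=aU$ is a minimizer, and the infimum equals
$$-at-\langle aU,\mathcal Q(aU)\rangle/2+h^*_{\bar C}=a\big(\langle\bar C,U\rangle-t\big)-\big(h_{\bar C}(aU)-h^*_{\bar C}\big).$$
Writing $(\bar C,U,t)$ as a finite convex combination gives an admissible configuration of value $\langle\bar C,U\rangle-t$. Every admissible configuration arises in this way. □

**3.2. Measuring a Rayleigh quotient.** Fix $\eta\in(0,1]$, and put $\epsilon'=(1+\eta)\epsilon$ and $\kappa=\eta/(4n)$.

**Proposition 3.2.** *For any unit vector $v$, one call yields a number $\ell(v)$ with $\ell(v)\le v^TCv\le\ell(v)+\epsilon'$.*

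*Proof.* Submit $S=tvv^T$ with $t=2\rho+\rho^2/(\eta\epsilon)$. If a unit vector $z$ has a component of length $\beta$ orthogonal to $v$, then
$$z^T(S-C)z\le t-v^TCv-(t-2\rho)\beta^2+2\rho\beta\le t-v^TCv+\eta\epsilon.$$
Thus $t-v^TCv\le\lambda_1(S-C)\le t-v^TCv+\eta\epsilon$. By (1.2), we can take $\ell(v)=t-\lambda-\epsilon$. □

**3.3. The algorithm.** As in the spectral bundle method, the large eigenvalues of a subproblem solution select the subspace that is examined next.

**Algorithm 3.1.** Input: $\mathcal Q,\mathcal A,b,\delta,\rho$ and $\eta\in(0,1]$.

1. **(Initialization)** Let $\mathcal V$ consist of the $\bar n$ vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$. Obtain $\ell(v)$ for each of them.
2. **(Subproblem)** Set $\mathcal C=\{C'\in\mathcal S^n:\ell(v)\le v^TC'v\le\ell(v)+\epsilon'\text{ for all }v\in\mathcal V\}$. Find a configuration attaining (3.1), with its matrix $U$.
3. **(Subspace selection)** Let $r\ge1$ be the least integer with $\sum_{i>r}\lambda_i(U)\le\kappa^2$. Let $\Pi$ be the orthogonal projector onto the span of $r$ leading eigenvectors of $U$.
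4. **(Evaluation)** Look for a unit vector $v$ in the range of $\Pi$ and matrices $C',C''\in\mathcal C$ with $v^T(C'-C'')v>(1+\eta)\epsilon'$. If they exist, obtain $\ell(v)$, add $v$ to $\mathcal V$ and go to step 2.
5. **(Output)** Return $r$ and a triple $(X,y,W)$ with $W\in\mathcal F$ and $\max_{C'\in\mathcal C}G_{C'}(X,y,W)\le\Gamma(\mathcal C)+\eta\delta$.

The true matrix $C$ always lies in $\mathcal C$. By step 1, the difference of two members of $\mathcal C$ has diagonal entries of modulus at most $\epsilon'$ and off-diagonal entries of modulus at most $2\epsilon'$. So $\mathcal C$ is a polytope, and
$$\|C'-C''\|_2\le2n\epsilon'\qquad\text{for all }C',C''\in\mathcal C.\tag{3.2}$$

**3.4. Convergence analysis.** We begin with a bound valid for every problem and every $\delta>0$.

**Theorem 3.1.** *Algorithm 3.1 stops after at most $\bar n+(1+8n/\eta)^n$ calls, and its output satisfies*
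$$G_C(X,y,W)\le(J_r+6\eta)\delta\le(J_n+6\eta)\delta.$$

*Proof.* Let $v$ be added in step 4, put $D=C'-C''$, and let $w$ be an earlier member of $\mathcal V$. Since $w^TDw\le\epsilon'$, (3.2) gives
$$\eta\epsilon'<v^TDv-w^TDw\le4n\epsilon'\|v-w\|.$$
The added vectors thus have mutual distances greater than $\kappa$, and the packing bound limits their number.

Consider the last configuration. Choose unit vectors $u_i'$ in the range of $\Pi$ with $\Pi u_i=\|\Pi u_i\|u_i'$, and put $\beta_i=\|(I-\Pi)u_i\|$. By (1.3), $\|u_iu_i^T-u_i'u_i'^T\|_*=2\beta_i$. Also
$$\sum_ip_i\beta_i\le\Big(\sum_ip_i\beta_i^2\Big)^{1/2}=\langle I-\Pi,U\rangle^{1/2}\le\kappa.$$
Replacing every $u_i$ by $u_i'$ in (2.1) therefore changes the value by at most $2n\epsilon'\cdot2\kappa=\eta\epsilon'$.

After this replacement, the value depends only on the compressions of the $E_i$ to the range of $\Pi$. Since step 4 found no vector, the compressed configuration has order $r$ and diameter at most $(1+\eta)\epsilon'$. By (3.1),
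$$\Gamma(\mathcal C)\le a\cdot\operatorname{val}\le\big((1+\eta)J_r+\eta\big)(1+\eta)\delta\le(J_r+5\eta)\delta.$$
Step 5 adds at most $\eta\delta$. □

For small $\delta$, the rank of the solutions replaces $n$ both in the constant and in the exponent.

**Theorem 3.2.** *Fix $\mathcal Q,\mathcal A,b$ and $\eta$. Let $C_0$ be a cost matrix for which every solution of (P) has rank at most $k\le n$. Then there is $\delta_0>0$, depending on these data, with the following property. Whenever $\delta\le\delta_0$ and $a\|C-C_0\|_2\le\delta_0$, Algorithm 3.1 makes at most $\bar n+(1+16n/\eta)^k$ calls and returns a triple with*
$$G_C(X,y,W)\le(J_k+6\eta)\delta.$$

*Proof.* Let $P$ be the orthogonal projector onto the range of a solution of maximal rank for $C_0$. The solution set is convex, so this range contains the range of every solution. By compactness of $\mathcal F$, there is $\omega>0$ such that
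$$W\in\mathcal F,\quad h_{C_0}(W)-h_{C_0}^*\le\omega\quad\Longrightarrow\quad\langle I-P,W/a\rangle\le\frac{\kappa^4}{16n}.\tag{3.3}$$
Put $\delta_0=\omega/(14n)$.

Consider any execution of step 2. From $\Gamma(\mathcal C)\ge0$, (3.1) and (3.2), we get
$$h_{\bar C}(aU)-h_{\bar C}^*\le a\cdot\operatorname{val}\le2na\epsilon'\le4n\delta.$$
On $\mathcal F$, the functions $h_{\bar C}$ and $h_{C_0}$ differ by at most $a\|\bar C-C_0\|_2\le4n\delta+\delta_0$. Hence
$$h_{C_0}(aU)-h_{C_0}^*\le12n\delta+2\delta_0\le\omega,$$
and (3.3) applies to $W=aU$. In particular $\sum_{i>k}\lambda_i(U)\le\langle I-P,U\rangle\le\kappa^2$. So $r\le k$, and Theorem 3.1 gives the error bound.

The minimality of $r$ implies $\sum_{i\ge r}\lambda_i(U)>\kappa^2$, and so $\lambda_r(U)>\kappa^2/n$. A vector $v$ added in step 4 therefore satisfies $vv^T\preceq\Pi\preceq(n/\kappa^2)U$. By (3.3), $\|(I-P)v\|\le\kappa/4$. The projections $Pv$ of the added vectors thus have mutual distances greater than $\kappa/2$. They lie in a unit ball of dimension at most $k$, so there are at most $(1+4/\kappa)^k$ of them. □

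The usual bundle methods do not obtain this gain from low rank.

**Example 3.1.** Take (1.1) with $n=2$, $\sigma=1$ and $B=ee^T$. The solution is $B$, which has rank one. At $X=B$ and $y=(\epsilon,-\epsilon)^T$, the matrix in (Eigform) is $-\operatorname{Diag}(y)$. The answer $\lambda=0$, $v=e/\sqrt2$ satisfies (1.2), and $(0,v,\epsilon)$ is even a Ritz triplet in the sense of [10].

The resulting approximate subgradient is zero, because $2vv^T=X$ has unit diagonal. Started at this point with the tolerance held fixed, the methods of [8, 10] need never move. Their dual error is then $2\epsilon=\delta$. By Theorem 3.2, Algorithm 3.1 has gap at most $6\eta\delta$ on the same problem for small $\delta$. □

## 4. Lower bounds

We now show that the constants of Section 3 are optimal, and then bound the number of calls from below.

**4.1. Methods with any number of calls.** A set of cost matrices of spectral diameter $\epsilon$ can be hidden completely.

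**Proposition 4.1.** *If $\|C_i-C_j\|_2\le\epsilon$ for $1\le i,j\le N$, then a single oracle satisfies (1.2) for all of $C_1,\dots,C_N$.*

*Proof.* Given $S$, choose $i$ maximizing $\lambda_1(S-C_i)$. Return a corresponding unit eigenvector $v$ and $\lambda=\lambda_1(S-C_i)-\epsilon$. For every $j$ we have $v^T(S-C_j)v\ge\lambda$ and $\lambda_1(S-C_j)\le\lambda+\epsilon$. □

Under this oracle the output of a method, or its distribution if the method is randomized, does not depend on the index of the true matrix. Each returned vector is an exact leading eigenvector for data within $\epsilon$ of the true data.

**Theorem 4.1.** *For $1\le k\le n$ there is a correlation matrix $B_0\in\mathcal S^n$ of rank at most $k$ with the following property. For all $\sigma,\delta>0$ and every method, there are an instance (1.1) with $\|C+\sigma B_0\|_2\le\delta/n$ and a valid oracle for which the dual error is at least*
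$$J_k\delta-\frac{\delta^2}{2n\sigma}.$$
*For randomized methods the bound holds in expectation.*

*Proof.* Take a configuration of order $k$, diameter at most one and value $J_k$, and pad it to order $n$. Subtract $\bar E$ from every $E_i$, so that $\bar E=0$ and $\|E_i\|_2\le1$. Every symmetric matrix is orthogonally similar to one with constant diagonal. After rotating the configuration, we may therefore assume that $B_0:=nU$ has unit diagonal. Its rank is at most $k$.

Put $B_i=B_0+(\epsilon/\sigma)E_i$ and $C_i=-\sigma B_i$. Use the common bound $\rho=\sigma n+\epsilon$ and the oracle of Proposition 4.1. Let $(X;y)$ be any output. Bounding the largest eigenvalue for $C_i$ from below by the Rayleigh quotient at $u_i$, we obtain
$$\begin{aligned}\sum_ip_if_{C_i}(X;y)&\ge n\sigma\sum_ip_i\,u_i^TB_iu_i-\langle\operatorname{Diag}(y)+\sigma X,B_0\rangle+e^Ty+\frac\sigma2\|X\|^2\\&=J_k\delta+\frac\sigma2\|B_0\|^2+\frac\sigma2\|X-B_0\|^2.\end{aligned}$$

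Dropping the constraints of (P) gives $h_{C_i}^*\ge-\sigma\|B_i\|^2/2$. Since $\bar E=0$ and $\|E_i\|^2\le n$,
$$\sum_ip_ih_{C_i}^*\ge-\frac\sigma2\|B_0\|^2-\frac{n\epsilon^2}{2\sigma}.$$
Adding the two estimates shows that the weighted average of the dual errors is at least the stated bound. Some index $i$ attains at least this average. □

**Corollary 4.1.** *(i) For every $n$ and $\delta>0$, the infimum over all methods of the worst-case gap on problems of order $n$ is $J_n\delta$. The same is true of the dual error and of the primal error.*

*(ii) Fix a problem with cost matrix $C_0$ whose solutions have rank at most $k$. Let $R(\delta)$ be the infimum over all methods of the worst-case gap for $\|C-C_0\|_2\le\delta/a$. Then $\limsup_{\delta\to0}R(\delta)/\delta\le J_k$. For every $n\ge k$, some such problem of the form (1.1) with $\sigma=1$ has $R(\delta)/\delta\to J_k$.*

*Proof.* The upper bounds follow from Theorems 3.1 and 3.2 by letting $\eta\to0$. The lower bounds for the gap and the dual error follow from Theorem 4.1, with $\sigma\to\infty$ in (i) and $C_0=-B_0$ in (ii).

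For the primal error, take $\mathcal Q=0$ and the single constraint $\operatorname{tr}X=1$. Let $C_i=-\delta E_i$ for an optimal configuration of order $n$ with $\bar E=0$, and use Proposition 4.1. For every feasible $W$,
$$\sum_ip_i\big(h_{C_i}(W)-h_{C_i}^*\big)=\delta\sum_ip_i\lambda_1(E_i)\ge J_n\delta.\qquad\square$$

**4.2. Problems with fewer variables.** Let $\mathcal L=\operatorname{range}\mathcal A^*+\operatorname{range}\mathcal Q$. For a linear semidefinite program, $\dim\mathcal L$ is the number of independent constraints. Restricting this dimension brings in the ETFs of smaller size.

**Theorem 4.2.** *Let $2\le n<N\le\bar n$. On problems of order $n$ with $\dim\mathcal L\le N$, the infimum over all methods of the worst-case dual error is at most $\gamma(n,N)\delta$. Equality holds if and only if $\mathbb R^n$ contains an ETF of $N$ vectors.*

*Proof.* Run steps 1–4 of Algorithm 3.1 with $\Pi=I$. By the same packing argument, this ends with a set $\mathcal C$ of spectral diameter at most $(1+\eta)\epsilon'$. Apply the argument of Proposition 3.1 to the convex hull of the pairs $(uu^T,\ h_{C'}^*-a\,u^TC'u)$. It gives
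$$\inf_{X,y}\max_{C'\in\mathcal C}\big(f_{C'}(X;y)+h_{C'}^*\big)=\max\Big\{\sum_ip_i\big(h_{C_i}^*-a\,u_i^TC_iu_i\big)-\langle aU,\mathcal Q(aU)\rangle/2\Big\},$$
with the maximum taken over admissible configurations.

The orthogonal projection of $U$ onto $\mathcal L$ determines $\mathcal A(U)$, $\langle U,\mathcal Q(U)\rangle$ and $\operatorname{tr}U$. With this projection fixed, the expression in braces is affine in $p$. As in Proposition 2.1, some maximizer therefore has size at most $N$. Since $h_{C_i}^*\le h_{C_i}(aU)$, the maximum is at most
$$a\cdot\operatorname{val}\le(1+\eta)^2J(n,N)\delta.$$
Letting $\eta\to0$ and using Theorem 2.1 proves the upper bound, with strict inequality if there is no ETF.

Now let $u_1,\dots,u_N$ be an ETF, with $s$ as in (2.4). Take $\mathcal Q=0$ and the constraints $u_i^TXu_i=1/n$ for $i=1,\dots,N$. Then (A1) and (A2) hold, $a=1$, and $I/n$ is feasible. The matrices $C_i=-\delta u_iu_i^T/s$ satisfy the hypothesis of Proposition 4.1, and $h_{C_i}^*=-\delta/(ns)$. Taking Rayleigh quotients at the $u_i$ gives $\frac1N\sum_if_{C_i}(X;y)\ge\delta/s$ for every $(X;y)$. By (2.4), the average dual error is at least $\gamma(n,N)\delta$. □

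**4.3. The number of calls.** With a limited number of calls, an oracle can hide most members of a family whose diameter exceeds $\epsilon$.

Let $\xi$ be uniform on $\{\pm1\}^n$. The Hanson–Wright inequality [14] states that, for an absolute constant $c_0\in(0,1]$, every nonzero $M\in\mathcal S^n$ and every $t>0$,
$$\Pr\big(|\xi^TM\xi-\operatorname{tr}M|>t\big)\le2\exp\Big(-c_0\min\Big\{\frac{t^2}{\|M\|^2},\frac t{\|M\|_2}\Big\}\Big).\tag{4.1}$$
The next proposition is proved in Appendix A.

**Proposition 4.2.** *Let $L\ge4$, and suppose that $\zeta:=16Ln^{-3/2}\le1/n$. Put*
$$\theta=\frac{1-\zeta}{1-1/n},\qquad Y_\xi=\frac\theta n(\xi\xi^T-I).$$
*For every singular matrix $D\succeq0$ there are a number $\lambda$ and a unit vector $v$, not depending on $\xi$, such that*
$$\lambda\le v^T(Y_\xi-D)v\le\lambda_1(Y_\xi-D)\le\lambda+1$$
*with probability at least $1-4e^{-c_0L/4}$.*

**Theorem 4.3.** *There is an absolute constant $c$ with the following property. Let $0<\delta\le1$, $K\ge1$ and $c\log(2K)\le\sqrt n$. For every deterministic method making at most $K$ calls, there are an instance (1.1) with $\sigma=1$ and a valid oracle for which the dual error is at least*
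$$\Big(1-\frac{c\log(2K)}{n^{3/2}}\Big)\delta.$$
*In this instance $B$ is itself a correlation matrix.*

*Proof.* Take $c=1408/c_0$ and $L=(44/c_0)\log(2K)$. Then $2\zeta=c\,n^{-3/2}\log(2K)\le1/n$. The matrix $Y_\xi$ has zero diagonal and eigenvalues $1-\zeta$ and $-\theta/n$. Hence $B_\xi=I+\epsilon Y_\xi$ is a correlation matrix with $\|B_\xi\|_2\le\rho:=2$.

Given a call $S$, write $S+I=\mu I-\epsilon D$ with $D\succeq0$ singular. Answer with $(\mu+\epsilon\lambda,v)$, where $(\lambda,v)$ comes from Proposition 4.2. These answers do not depend on $\xi$. Since $S+B_\xi=\mu I+\epsilon(Y_\xi-D)$, the first $K$ answers are all valid for $B_\xi$ except with probability at most
$$4K(2K)^{-11}\le1/512.$$
In particular the method stops within $K$ calls, with an output $(X;y)$ that does not depend on $\xi$.

The function $\phi=\xi^TX\xi-\operatorname{tr}X$ has mean zero and degree at most two. We claim that $\Pr(\phi\le0)\ge1/324$. This is clear if $\phi=0$. Otherwise let $s^2=\mathbb E\phi^2$. Bonami's lemma [12, Chapter 9] gives $\mathbb E\phi^4\le81s^4$, so Hölder's inequality gives $\mathbb E|\phi|\ge s/9$. The claim follows from
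$$s/18\le\mathbb E\max\{-\phi,0\}\le s\Pr(\phi\le0)^{1/2}.$$

We can thus fix $\xi$ for which all answers are valid and $\phi\le0$. Let the oracle answer every other matrix exactly. With $C=-B_\xi$, the Rayleigh quotient at $\xi/\sqrt n$ gives
$$f_C(X;y)\ge n+(1-\zeta)\delta-\operatorname{tr}X+\|X\|^2/2\ge n/2+(1-\zeta)\delta.$$
Since $\|Y_\xi\|^2=\theta(1-\zeta)\le2$, we also have $h_C^*\ge-\|B_\xi\|^2/2\ge-n/2-\delta^2/n^2$. The dual error is therefore at least $(1-\zeta)\delta-\delta^2/n^2\ge(1-2\zeta)\delta$. □

**Remark 4.1.** By (2.2), Algorithm 3.1 with $\eta=1/(24n)$ guarantees the gap $(1-\frac1{4n})\delta$ using $\exp(O(n\log n))$ calls. By Theorem 4.3, for $\delta\le1$ every deterministic method with this guarantee needs at least $\frac12\exp(\sqrt n/(4c))$ calls. □

## 5. Conclusion

In the oracle model (1.2), the constants $2/(1-m_L)$ of [10] and $1$ of [8] can be lowered arbitrarily close to $J_n$, and no further. Near a fixed problem with solutions of rank at most $k$, the sharp worst-case constant as $\delta\to0$ is $J_k$. Nearest correlation matrix problems are extremal in both statements.

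Several questions remain. We have evaluated $J_k$ exactly only for $k=1,2,3,7,23$. The two call counts in Remark 4.1 do not match. Finally, Algorithm 3.1 contains nonconvex subproblems whose arithmetic cost we have not bounded, so a practical bundle method with the constant $J_k$ is still to be found.

## Appendix A. Proof of Proposition 4.2

*Proof.* The hypotheses give $1\le\theta\le2$ and $L\le n/16$. Put $u=\xi/\sqrt n$ and $H=D(I+D)^{-1}$. We first bound $\xi^TH\xi$ from below, then deduce an upper bound on $\lambda_1(Y_\xi-D)$, and finally choose $v$.

*Step 1.* We define a matrix $T$ and a number $\nu\ge0$. If $\operatorname{rank}H\le L$, let $T$ be the orthogonal projector onto the range of $H$, and let $\nu=0$.

Otherwise, by continuity there is $\tau>0$ for which $T=\min\{H/\tau,I\}$, defined through the eigenvalues of $H$, satisfies $\|T\|^2=L$. In this case put $\nu=\tau(\operatorname{tr}T-L/2)$. Since $\operatorname{tr}T\ge\|T\|^2=L\ge4$,
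$$\nu\ge2\tau.\tag{A.1}$$

In both cases $0\preceq T\preceq I$ and $\|T\|^2\le L$. Moreover,
$$\xi^TH\xi\ge\nu\tag{A.2}$$
except with probability at most $2e^{-c_0L/4}$. This is trivial in the first case. In the second it follows from $H\succeq\tau T$ and (4.1) with $M=T$ and $t=L/2$.

*Step 2.* Let $g=u^THu=1-u^T(I+D)^{-1}u\in[0,1)$. The Cauchy–Schwarz inequality gives $uu^T\preceq(1-g)(I+D)$. As $1/(1-g)\ge1+g$, it follows that
$$\theta uu^T-D\preceq I+(\theta-1-g)uu^T.$$
Recall that $Y_\xi=\theta uu^T-(\theta/n)I$ and $\theta-\theta/n=1-\zeta$. On the event (A.2) we have $g\ge\nu/n$, and therefore
$$\lambda_1(Y_\xi-D)\le1+\lambda,\qquad\text{where }\lambda:=-\min\{\theta/n,\ \zeta+\nu/n\}.$$

*Step 3.* It remains to find $v$ with $v^T(Y_\xi-D)v\ge\lambda$.

Case 1. $\lambda=-\theta/n$. Any unit vector in the kernel of $D$ will do, since $Y_\xi\succeq-(\theta/n)I$.

Case 2. $\lambda=-\zeta-\nu/n>-\theta/n$. Here $\nu<2$. We claim that
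$$\operatorname{tr}\big(D(I-T)^2\big)\le\nu.\tag{A.3}$$
If $\operatorname{rank}H\le L$, the left side is zero. Otherwise $\tau<1$ by (A.1). Let $d_j,g_j,t_j$ be corresponding eigenvalues of $D,H,T$. If $t_j<1$, then $t_j=g_j/\tau\ge g_j$, so
$$d_j(1-t_j)^2=\frac{g_j(1-t_j)^2}{1-g_j}\le\tau(t_j-t_j^2).$$
If $t_j=1$, both ends vanish. Summing over $j$ gives at most $\tau(\operatorname{tr}T-L)\le\nu$, which proves (A.3).

Put $z_i=(I-T)e_i$ and $\pi_i=z_i^TDz_i+(4\sqrt L/n)\|Te_i\|\ge0$. By (A.3) and the Cauchy–Schwarz inequality,
$$\sum_i\pi_i\le\nu+\frac{4L}{\sqrt n},\qquad\sum_i\|z_i\|^2\ge n-2\operatorname{tr}T\ge n\big(1-2\sqrt{L/n}\big).$$
Since $\sqrt{L/n}\le1/4$ and $\nu<2$, some index $i$ with $z_i\ne0$ satisfies
$$\frac{\pi_i}{\|z_i\|^2}\le\frac1n\Big(\nu+\frac{4L}{\sqrt n}\Big)\big(1+4\sqrt{L/n}\big)\le\frac\nu n+\frac{16L}{n^{3/2}}=-\lambda.$$
Take $v=z_i/\|z_i\|$. This choice does not depend on $\xi$.

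By Hoeffding's inequality, $|\xi^TTe_i|\le\sqrt L\,\|Te_i\|$ except with probability at most $2e^{-L/2}$. On this event, using $\|z_i\|\le1$ and $\theta\le2$, we get
$$z_i^TY_\xi z_i=\frac\theta n\Big((\xi_i-\xi^TTe_i)^2-\|z_i\|^2\Big)\ge-\frac{4\sqrt L}{n}\|Te_i\|.$$
Hence $v^T(Y_\xi-D)v\ge-\pi_i/\|z_i\|^2\ge\lambda$.

The two exceptional events have total probability at most $4e^{-c_0L/4}$. □
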